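# How many clauses does a constraint-based probabilistic model need?

Claude

*Autonomous unpublished manuscript*

**Abstract** A *CBPM (constraint-based probabilistic model)* conditions independent atoms on a set of clauses. Sato, Ishihata and Inoue showed that every distribution over $N$ binary variables is a CBPM, using exponentially many clauses. We determine how many clauses exact representation needs when the number of hidden atoms and the length of clauses are unrestricted. We first prove that one set of $N+1$ clauses represents every strictly positive distribution, and that for $N\ge4$ an explicit distribution requires $N+1$. We then confine all parameters to $[\delta,1-\delta]$ and consider distributions whose probabilities differ by a factor of at most two. For fixed $0<\delta<1/2$, the worst-case number of clauses is $\Theta(2^{2N/3})$ if the clauses may depend on the distribution, and $\Theta(2^N/N)$ if they may not. Finally we determine both exponents for $\delta=2^{-aN}$ and every $a>0$.

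**Keywords** Probabilistic model · Constraint · CNF encoding · Lower bound

## 1 Introduction

Suppose we are given a table of $2^N$ probabilities and are asked to produce it by tossing independent coins and rejecting the outcomes that violate a knowledge base $KB$. Sato et al. (2011, Theorem 1) showed that this is always possible and called the resulting model $P_c(\cdot\mid KB)$ a CBPM. They introduce a hidden atom for each entry of the table and tie it to the entry by an equivalence, which takes $(N+1)2^N$ clauses. For BNs (Bayesian networks) they treat each conditional probability table in this way.

The number of atoms cannot be reduced much. A knowledge base with fewer than $2^N-1$ atoms represents a set of distributions of measure zero, and there are only countably many knowledge bases. This argument says little about the number of clauses, the usual measure of size for CNF encodings, because a few clauses can share exponentially many atoms in different patterns.

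To see how sharing helps, take $N=2$ and the three clauses
$$h_\emptyset\vee h_1\vee h_2\vee h_{12},\qquad X_1\Rightarrow h_1\vee h_{12},\qquad X_2\Rightarrow h_2\vee h_{12}.$$
Give each $h_S$ a small probability $\theta_S$. To first order, the clauses hold at $(X_1,X_2)=(1,1),(1,0),(0,1),(0,0)$ with probabilities
$$\theta_{12},\qquad \theta_1+\theta_{12},\qquad \theta_2+\theta_{12},\qquad \theta_\emptyset+\theta_1+\theta_2+\theta_{12}.$$
This system is triangular. It can produce any four small numbers that fall quickly enough as more of the $X_j$ become true, and the fall can be cancelled by raising the probabilities of $X_1$ and $X_2$.

The same idea gives $N+1$ clauses for all strictly positive distributions, and we prove that this is optimal for $N\ge4$. The construction uses probabilities close to $0$ and $1$, so we next ask what happens when they are confined to $[\delta,1-\delta]$. The table shows the worst-case number of clauses over distributions whose probabilities differ by a factor of at most two.

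| Parameters | $KB$ chosen for the distribution | One $KB$ for all |
|---|---|---|
| unrestricted, $N\ge4$ | $N+1$ | $N+1$ |
| fixed $0<\delta<1/2$ | $\Theta(2^{2N/3})$ | $\Theta(2^N/N)$ |
| $\delta=2^{-aN}$, $0<a\le1/2$ | $2^{((2-a)/3+o(1))N}$ | $2^{(1-a+o(1))N}$ |
| $\delta=2^{-aN}$, $1/2\le a\le1$ | $2^{(1-a+o(1))N}$ | $2^{(1-a+o(1))N}$ |
| $\delta=2^{-aN}$, $a\ge1$ | $N^{\Theta(1)}$ | $N^{\Theta(1)}$ |

The exponent $2/3$ differs from the exponent $1/2$ that governs CNF encodings of Boolean functions (Krapivin et al. 2026). It reflects two ways of storing a distribution. The leading digits of the probabilities can be written into the pattern of literals, and the remaining digits can be carried by the parameters. Our lower bound shows that, for fixed $\delta$, no CBPM beats the best balance of the two by more than a constant factor.

Section 2 treats unrestricted parameters. Section 3 proves the lower bound for bounded parameters, and Section 4 gives the matching constructions. We discuss related work in Section 5 and conclude in Section 6.

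## 2 CBPMs with unrestricted parameters

### 2.1 Representations and weights

A knowledge base $KB$ is a finite set of non-tautological propositional clauses over *visible atoms* $X=(X_1,\dots,X_N)$ and any number of *hidden atoms*. Under $P_c$ the atoms are independent, and each has a *parameter* in $(0,1)$, its probability of being true. An atom with parameter $1/2$ is *fair*.

We say that $KB$ *represents* a distribution $P$ on $\{0,1\}^N$ if some parameters give $P_c(X=x\mid KB)=P(x)$ for all $x$. It does so *with margin $\delta$* if they can all be taken in $[\delta,1-\delta]$. We call $P$ *positive* if it has no zero entry.

The *weight* of $KB$ is $W_{KB}(x)=P_c(KB\mid X=x)$, so that
$$P_c(X=x\mid KB)\ \propto\ P_c(X=x)\,W_{KB}(x).\tag{1}$$
A clause is *active* at $x$ if $x$ makes all its visible literals false. Only active clauses affect $W_{KB}(x)$. If two knowledge bases have no hidden atom in common, the weight of their union is the product of their weights. We write $\log$ for $\log_2$.

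Sato et al. use two state variables $\lceil X_i=0\rceil$ and $\lceil X_i=1\rceil$, joined by exclusive-or. Passing to that format adds $2N$ clauses to our upper bounds. Our lower bounds apply to it unchanged, since $\lceil X_i=0\rceil$ can be regarded as hidden.

### 2.2 $N+1$ clauses suffice

Put $[N]=\{1,\dots,N\}$. Introduce a hidden atom $h_S$ for each $S\subseteq[N]$, and define
$$H_0=\bigvee_S h_S,\qquad H_j=\bigvee_{S\ni j}h_S,\qquad KB_N=\{H_0\}\cup\{\neg X_j\vee H_j\mid j\in[N]\}.$$
Write $|x|$ for the number of ones in $x$.

**Lemma 1** *For every $g:\{0,1\}^N\to(0,\infty)$ there are $t,\varepsilon>0$ and parameters such that $W_{KB_N}(x)=t\,\varepsilon^{|x|}g(x)$ for all $x$.*

*Proof* Identify $x$ with the set $U=\{j\mid x_j=1\}$. The weight at $U$ is a polynomial $\Phi_U(\theta)$ in the parameters $\theta_S$ of the $h_S$. If no $h_S$ is true, then $H_0$ fails. If $h_S$ is the only true one, then the clauses hold exactly when $S\supseteq U$. Hence
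$$\Phi_U(\theta)=\sum_{S\supseteq U}\theta_S+O(\|\theta\|^2).$$
So $\Phi=(\Phi_U)_U$ maps $0$ to $0$, and its Jacobian $J$ at $0$ is triangular with unit diagonal.

Put $y_U=\varepsilon^{|U|}g(U)$. By Möbius inversion, $\pi=J^{-1}y$ has entries
$$\pi_S=\sum_{U\supseteq S}(-1)^{|U\setminus S|}\varepsilon^{|U|}g(U)=\varepsilon^{|S|}\bigl(g(S)+O(\varepsilon)\bigr).$$
Fix $\varepsilon>0$ so small that they are all positive. By the inverse function theorem, $\Phi(\theta)=ty$ has a solution $\theta=t\pi+O(t^2)$ for small $t$. For small $t>0$ all its entries lie in $(0,1)$. □

**Theorem 1** *The knowledge base $KB_N$, which has $N+1$ clauses, represents every positive distribution on $\{0,1\}^N$.*

*Proof* Apply Lemma 1 with $g=P$, and give each $X_j$ the odds $P_c(X_j)/P_c(\neg X_j)=1/\varepsilon$. The right-hand side of (1) is then proportional to $P(x)$. □

### 2.3 Log-linear models, BNs and zeros

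The construction respects factorization.

**Corollary 1** *Let $P(x)\propto\prod_{a=1}^M\psi_a(x_{S_a})$, where each $\psi_a$ is positive and depends on the variables in $S_a\subseteq[N]$. Then $P$ is represented by $\sum_a(|S_a|+1)$ clauses, with one hidden atom per table entry. In particular, a BN with $N$ binary nodes, $E$ edges and positive tables is represented by $E+2N$ clauses.*

*Proof* Apply Lemma 1 to each $\psi_a$, with fresh hidden atoms and a constant $\varepsilon_a$. The weights multiply. Give $X_j$ the odds $\prod_{a:\,j\in S_a}1/\varepsilon_a$. In a BN, the table of a node with $k$ parents has $|S_a|=k+1$. □

Zeros are a purely logical cost. For $A\subseteq\{0,1\}^N$, let $\mathrm{enc}(A)$ be the least number of clauses in a CNF, with auxiliary variables allowed, whose models project onto $A$.

**Corollary 2** *If $P$ has support $A$, the least number of clauses representing $P$ lies between $\mathrm{enc}(A)$ and $\mathrm{enc}(A)+N+1$.*

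*Proof* The models of any representation project onto $A$. Conversely, take an optimal encoding of $A$ with fair auxiliary atoms. Its weight $W_0$ is positive exactly on $A$. Add $KB_N$, and apply Lemma 1 with $g=P/W_0$ on $A$ and $g=1$ elsewhere. Give each $X_j$ the odds $1/\varepsilon$. □

Krapivin et al. (2026, Theorem 6) prove that, for $1\le M\le2^{N-1}$, the maximum of $\mathrm{enc}(A)$ over $|A|=M$ is $\Theta\bigl(N+\sqrt{M(N-\log M)}\bigr)$. By Corollary 2, the same bound holds for distributions with $M$ nonzero entries.

### 2.4 $N$ clauses do not suffice

**Theorem 2** *For $N\ge4$, every representation of $P(x)\propto2^{x_1\oplus\cdots\oplus x_N}$ has at least $N+1$ clauses.*

*Proof* Suppose $KB$ represents $P$ with at most $N$ clauses. Rename $X_i$ as $\neg X_i$ whenever its parameter is below $1/2$. By (1), the weight is then
$$W(x)\propto\tau(x)\prod_i a_i^{x_i},\qquad 0<a_i\le1,$$
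where $\tau=1$ on one parity class and $\tau=2$ on the other. Call the points with $\tau=1$ *light*, and let $e_i$ be the $i$-th unit vector.

If $y$ is light and $y_i=1$, then $W(y)<W(y-e_i)$. So some clause is active at $y$ but not at $y-e_i$. This clause contains $\neg X_i$, and we say that it *serves* $(y,i)$.

We first show that $KB=\{\neg X_i\vee D_i\mid i\in[N]\}$, where each $D_i$ is a disjunction of hidden literals.

*Suppose the odd points are light.* A clause $C_i$ serving $(e_i,i)$ has $\neg X_i$ as its only negative visible literal. So $C_1,\dots,C_N$ are distinct and exhaust $KB$. Given $j\ne i$, choose $y$ with $|y|=3$ and $y_i=y_j=1$. Only $C_i$ can serve $(y,i)$. Hence $C_i$ is active at $y$ and does not contain $X_j$.

*Suppose the even points are light.* The $N(N-1)$ pairs $(e_i+e_j,i)$ with $i\ne j$ must all be served. A clause with exactly one negative visible literal serves at most $N-1$ of them, with equality only if it has no positive visible literal. A clause with exactly two serves at most $2<N-1$, and any other clause serves none. So there are $N$ clauses, each serves $N-1$ pairs, and no pair is served twice. This gives the stated form.

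Consequently $W(x)=P_c\bigl(\bigwedge_{i:\,x_i=1}D_i\bigr)$ and $W(0)=1$. Put $p_i=P_c(\neg D_i)$, which lies in $(0,1)$. Then
$$W(e_i+e_j)-W(e_i)W(e_j)=P_c(\neg D_i\wedge\neg D_j)-p_ip_j.\tag{2}$$
If $D_i$ and $D_j$ contain complementary literals, (2) equals $-p_ip_j$. Otherwise (2) is nonnegative, and it is positive exactly when they share a literal.

When the even points are light, $W(e_i+e_j)=\frac14W(e_i)W(e_j)$. So every two $D_i$ contain complementary literals, and $p_ip_j=\frac34(1-p_i)(1-p_j)$. These equations for $i,j\in\{1,2,3\}$ give $p_i/(1-p_i)=\sqrt3/2$, so $p_i>1/3$. But the events $\neg D_1,\neg D_2,\neg D_3$ are pairwise disjoint, a contradiction.

When the odd points are light,
$$W(e_i+e_j)=4W(e_i)W(e_j),\qquad W(e_1+e_2+e_3)=W(e_1+e_2)W(e_3).$$
By the first equation, every two $D_i$ share a literal and contain no complementary literals. By the second, $D_1\wedge D_2$ is independent of $D_3$. Let $D_i'$ be $D_i$ with the literals of $D_3$ removed. Then
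$$P_c(D_1\wedge D_2)=P_c(D_1\wedge D_2\mid\neg D_3)=P_c(D_1'\wedge D_2').$$
Now $D_1'\wedge D_2'$ implies $D_1\wedge D_2$. Make all literals of $D_3$ true and all other literals of $D_1$ and $D_2$ false. This event has positive probability, and it satisfies $D_1\wedge D_2$ but not $D_1'\wedge D_2'$. So the two probabilities differ, again a contradiction. □

## 3 A lower bound for bounded parameters

For $F:\{0,1\}^N\to[1,2]$, let $P_F$ be the distribution proportional to $F$. We call such distributions *flat*. The distribution of Theorem 2 is flat. We study two quantities:

- $m_{\rm each}(N,\delta)$ is the least $m$ such that each flat distribution is represented with margin $\delta$ by some knowledge base with at most $m$ clauses;
- $m_{\rm all}(N,\delta)$ is the least size of a single knowledge base that represents all flat distributions with margin $\delta$.

Clearly $m_{\rm each}\le m_{\rm all}$.

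### 3.1 Pruning a knowledge base

A knowledge base with $m$ clauses may have arbitrarily many atoms. We show that a margin limits how many of them matter at a given precision, and in how many ways they can be arranged.

We use the Lovász local lemma in the following form (Alon and Spencer 2008, Lemma 5.1.1 and the claim in its proof). Let the events $B_1,\dots,B_k$ have a dependency graph with adjacency $\sim$. Suppose $0\le z_i<1$ and $\Pr(B_i)\le z_i\prod_{j\sim i}(1-z_j)$ for all $i$. Then $\Pr\bigl(B_i\mid\bigcap_{j\in S}\overline{B_j}\bigr)\le z_i$ whenever $i\notin S$.

**Lemma 2** *Let $KB$ have at most $m$ clauses, let $0<\delta\le1/2$, and let $K\ge1$ be an integer. There are $KB'\subseteq KB$ and a set $V$ of hidden atoms, depending only on $KB$, $\delta$ and $K$, such that:*

1. *$|V|\le8m/\delta^2$;*
2. *each clause of $KB'$ has at most $m+K$ hidden literals, and at most $K$ of them are on atoms outside $V$;*
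3. *$KB'$ contains at most $mK$ hidden atoms;*
4. *for all parameters in $[\delta,1-\delta]$ and all $x$,*
$$(1-me^{-\delta K/2})\,W_{KB'}(x)\le W_{KB}(x)\le W_{KB'}(x).$$

*Proof* Put $\beta=e^{-\delta/2}$. We delete clauses in three rounds. Each round passes from a set $G$ to a subset $G'$ such that, for every deleted clause $C$ and every $x$,
$$P_c(\neg C\wedge G'\mid x)\le\beta^K P_c(G'\mid x).\tag{3}$$
A round that deletes $d$ clauses then satisfies $W_G\ge(1-d\beta^K)W_{G'}$, by the union bound. At most $m$ clauses are deleted in total, so item 4 follows.

*Round 1.* Delete every clause with more than $m+K$ hidden literals. Let $C$ be such a clause. Fix $x$ and all hidden atoms not in $C$. If $\neg C\wedge G'$ is now impossible, there is nothing to prove. Otherwise, the unique assignment $\alpha$ to the hidden atoms of $C$ that falsifies $C$ satisfies $G'$. Select one true literal in each clause of $G'$. More than $K$ hidden atoms of $C$ are not selected, and $G'$ stays true however we change them. So $\alpha$ has conditional probability at most $(1-\delta)^K\le\beta^K$ given $G'$. Averaging over the fixed atoms gives (3).

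*Round 2.* We build $V$ greedily, starting from the empty set. Let $r_C$ be the number of hidden atoms of $C$ outside the current $V$. While some hidden atom $h\notin V$ has
$$\sum_{C\in G:\ h\text{ occurs in }C}\beta^{r_C}>\delta/4,$$
add it to $V$. Each step increases $\sum_{C\in G}\beta^{r_C}$ by more than $(\beta^{-1}-1)\delta/4\ge\delta^2/8$. This sum never exceeds $m$, which proves item 1. When the process stops, delete the clauses with $r_C>K$. Item 2 now holds.

To prove (3), fix $x$ and the atoms in $V$. This decides the clauses with $r_C=0$, and we may assume that they are true. For every other $C\in G$, let $B_C$ be the event that $C$ is false, and put $z_C=\beta^{r_C}$. Call two clauses adjacent if they share a hidden atom outside $V$.

By the stopping rule, $z_C\le\delta/4$ and $\sum_{C'\sim C}z_{C'}\le r_C\delta/4$. Since $1-z\ge e^{-2z}$ for $0\le z\le1/2$,
$$z_C\prod_{C'\sim C}(1-z_{C'})\ge\beta^{2r_C}\ge(1-\delta)^{r_C}\ge\Pr(B_C).$$
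The local lemma gives $\Pr(B_C\mid G')\le z_C\le\beta^K$ for each deleted $C$. Averaging gives (3).

*Round 3.* Start with $G'=\emptyset$. While some clause of $G\setminus G'$ has at most $K$ hidden atoms that do not occur in $G'$, move it into $G'$. The final $G'$ satisfies item 3. Every clause left over has more than $K$ hidden atoms that are independent of $G'$ given $x$, and this gives (3). Take $KB'=G'$. □

### 3.2 Counting at the right precision

**Theorem 3** *There is an absolute constant $\kappa>0$ with the following property. Let $N\ge8$, $0<\delta\le1/2$ and $1\le m\le\kappa\delta2^N/N$. Draw $F$ uniformly from $[1,2]^{2^N}$.*

*(a) Any given knowledge base with at most $m$ clauses represents $P_F$ with margin $\delta$ with probability at most $2^{-2^N}$.*

*(b) Suppose also that $m\le\kappa\bigl(\delta4^N/\log(1/\delta)\bigr)^{1/3}$. Then the probability that some knowledge base with at most $m$ clauses represents $P_F$ with margin $\delta$ is at most $2^{-2^N}$.*

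*Proof* Put $n=2^N$. Taking $\kappa\le1$, we have $m\le n$ and $\log(1/\delta)\le N$. Let $b$ be an integer with $N\le b\le n$, to be chosen later. Put
$$\varepsilon=2^{-b},\qquad K=\lceil(2/\delta)\ln(m/\varepsilon)\rceil.$$
Then $me^{-\delta K/2}\le\varepsilon$, $N\le K\le4b/\delta$ and $\log(mK)=O(N)$. We apply Lemma 2 and count the possible results.

*Clause patterns.* Name the atoms of $V$ from a pool of $\lfloor8m/\delta^2\rfloor$ names, and the other hidden atoms of $KB'$ from a pool of $mK$ names. A clause has at most $3^N$ possible visible parts and at most $(2mK+1)^K$ possible hidden parts outside $V$. Its part in $V$ is a set of at most $m+K$ literals chosen from at most $16(m+K)/\delta^2$. The inequality $\sum_{j\le k}\binom vj\le(ev/k)^k$, valid for $k\le v$, bounds the number of such sets by $(16e/\delta^2)^{m+K}$. So, up to renaming, the logarithm of the number of possible $KB'$ is
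$$O\bigl(mN+m(m+K)\log(1/\delta)+mKN\bigr)=O\bigl(m^2\log(1/\delta)+mb^2/\delta\bigr).$$

*Parameters.* Let $\lambda_A$ be the natural logarithm of the odds of atom $A$, so that $|\lambda_A|\le\ln(1/\delta)$. Up to a factor independent of $x$,
$$P_c(X=x)\,W_{KB'}(x)\propto\sum_{\omega}\exp\Bigl(\sum_A\lambda_A\omega_A\Bigr).$$
Here $A$ ranges over the visible atoms and the hidden atoms of $KB'$, of which there are at most $N+mK\le2mK$. The outer sum is over the models $\omega$ of $KB'$ that extend $x$.

Round each $\lambda_A$ towards zero to a multiple of $\varepsilon/(2mK)$, and call the resulting sum $R(x)$. Rounding changes the sum by a factor in $[e^{-\varepsilon},e^{\varepsilon}]$. Each rounded value has $2^{O(b)}$ possibilities, so a given $KB'$ yields $2^{O(mb^2/\delta)}$ functions $R$.

Thus, for an absolute constant $c\ge1$, the number of functions $R$ is at most $2^\Lambda$, where
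$$\Lambda=\begin{cases}c\,mb^2/\delta&\text{in (a)},\\ c\,mb^2/\delta+c\,m^2\log(1/\delta)&\text{in (b)}.\end{cases}$$

*Volume.* Suppose $P_F$ is represented. By item 4 of Lemma 2 and $1-\varepsilon\ge e^{-2\varepsilon}$, one of these functions satisfies $F(x)\propto R(x)e^{\xi(x)}$ with $-3\varepsilon\le\xi(x)\le\varepsilon$. Given $R$ and $F(0)$, every other $\ln F(x)$ therefore lies in a prescribed interval of length $8\varepsilon$. As $F\le2$, the value $F(x)$ lies in an interval of length at most $16\varepsilon$. So the probability to be bounded is at most
$$2^{\Lambda}(16\varepsilon)^{n-1}=2^{\Lambda-(b-4)(n-1)}.$$

Choose $b=\lfloor\delta n/(8cm)\rfloor$. Then $b\le n$, and $b\ge N$ if $\kappa\le1/(8c)$. Moreover $cmb^2/\delta\le nb/8$. In case (b), if $\kappa^3\le1/(128c^2)$, then $b\ge\delta n/(16cm)$ gives $cm^2\log(1/\delta)\le nb/8$. Hence $\Lambda\le nb/4$ in both cases. Finally, since $b\ge8$,
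$$(b-4)(n-1)-nb/4\ \ge\ b(n-2)/4\ \ge\ n.\qquad\square$$

## 4 Matching constructions

In this section the visible atoms are fair, so by (1) it suffices to obtain a weight proportional to $F$. For a tuple $Y$ of visible atoms, $[Y\ne y]$ denotes the disjunction of literals that is false exactly when $Y=y$.

We use circuits freely. A gate with two inputs is represented by a fair hidden atom and at most four clauses that fix its value (Tseitin 1968). Each gate multiplies the weight by $1/2$, as in Lemma 1 of Sato et al. (2011). We omit these constant factors and treat gate atoms as functions of their inputs.

### 4.1 Leading digits and remaining digits

The first construction stores integers in the pattern of literals. It is a standard table lookup followed by a comparison.

**Lemma 3** *Let $N\ge2$, $1\le b\le2^N$ and $T:\{0,1\}^N\to\{0,\dots,2^b-1\}$. There is a knowledge base with $O(\sqrt{b2^N})$ clauses and only fair atoms whose weight is proportional to $T$.*

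*Proof* Choose $\ell$ with $2^\ell\le\sqrt{b2^N}<2^{\ell+1}$. Split $X=(Y,Z)$, where $Z$ has $\ell$ bits. A circuit with $O(2^\ell)$ gates computes all the indicators $I_z$ of the events $Z=z$. Let $T_t$ be bit $t$ of $T$. Introduce hidden atoms $d_1,\dots,d_b$, and for each $y$ and $t$ add the clauses
$$[Y\ne y]\vee\neg d_t\vee\bigvee_{z:\,T_t(y,z)=1}I_z,\qquad [Y\ne y]\vee d_t\vee\bigvee_{z:\,T_t(y,z)=0}I_z.$$
These $2b2^{N-\ell}\le4\sqrt{b2^N}$ clauses force $d$ to be the binary expansion of $T(x)$. Take $b$ further fair atoms, read them as an integer $r$, and require $r<d$. This takes $O(b)\le O(\sqrt{b2^N})$ clauses and leaves exactly $T(x)$ choices of $r$. □

The second construction stores small real corrections in the parameters. For $0<\delta<1/2$ and $s\ge1$, put
$$\gamma=\min\{\delta,\tfrac12-\delta\},\qquad \eta=\frac{\gamma}{2s}\,e^{-8\delta(s+1)}.\tag{4}$$

**Lemma 4** *Let $s=2^\ell$ with $2\ell\le N$. There are a knowledge base with $2^{N+1}/s$ clauses and a constant $w>0$ with the following property. For every $f:\{0,1\}^N\to[1,1+\eta]$, some parameters in $[\delta,1-\delta]$ make its weight equal to $wf$.*

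*Proof* Split $X=(Y,I,J)$, where $I$ and $J$ have $\ell$ bits each. For each $y$, arrange hidden atoms $h_{yij}$ in an $s\times s$ grid. Add one clause for each row and one for each column, each with an extra hidden atom of its own:
$$[(Y,I)\ne(y,i)]\vee r_{yi}\vee\bigvee_jh_{yij},\qquad [(Y,J)\ne(y,j)]\vee c_{yj}\vee\bigvee_ih_{yij}.$$
This makes $2s\cdot2^N/s^2$ clauses.

Put $q=1-\delta-\gamma$. For numbers $0\le z_{yij}\le\gamma/(2s)$, set
$$P_c(\neg h_{yij})=\frac q{1+z_{yij}},\quad P_c(\neg r_{yi})=q\prod_j(1+z_{yij}),\quad P_c(\neg c_{yj})=q\prod_i(1+z_{yij}).$$
These probabilities lie in $[q-\gamma,q+\gamma]\subseteq[\delta,1-\delta]$.

At $x=(y,i,j)$ exactly two clauses are active. Each is false with probability $\rho=q^{s+1}$, and they share only the hidden atom $h_{yij}$. By inclusion and exclusion,
$$W(x)=1-2\rho+\frac{\rho^2}q(1+z_{yij})=w+\frac{\rho^2}q z_{yij},$$
where $w=1-2\rho+\rho^2/q\in(0,1]$. Take $z_{yij}=(f(x)-1)wq/\rho^2$. Since $1-q\le\min\{2\delta,1/2\}$, we have $\rho^2\ge e^{-8\delta(s+1)}$. Hence $z_{yij}\le\eta/\rho^2\le\gamma/(2s)$, as required. □

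**Theorem 4** *For fixed $0<\delta<1/2$, we have $m_{\rm each}(N,\delta)=O(2^{2N/3})$. Uniformly for $2^{-N/2}\le\delta\le1/16$ and large $N$, we have $m_{\rm each}(N,\delta)=O\bigl(\sqrt N\,(\delta4^N)^{1/3}\bigr)$.*

*Proof* Given $s$, put $b=\lceil\log(1/\eta)\rceil=O(\delta s+\log(s/\gamma))$. Write $2^bF=Tf$ with $T=\lfloor2^bF\rfloor$. Then $T$ has at most $b+2$ bits, and $1\le f\le1+2^{-b}\le1+\eta$. Apply Lemma 3 to $T$ and Lemma 4 to $f$, with disjoint hidden atoms. The weight is proportional to $F$, and the number of clauses is
$$O\bigl(2^N/s+\sqrt{b2^N}\bigr).$$

For fixed $\delta$, take $s=2^{\lfloor N/3\rfloor}$. Then $b=O(2^{N/3})$, and both terms are $O(2^{2N/3})$.

In the second range, let $s$ be the largest power of two not exceeding $(2^N/\delta)^{1/3}$. Then $s\le2^{N/2}$, $\gamma=\delta$ and $\delta^22^N\ge1$, so $b=O\bigl(N(\delta^22^N)^{1/3}\bigr)$. Substitution gives the stated bound. In both cases $b+2\le2^N$ for large $N$, as Lemma 3 requires. □

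### 4.2 One knowledge base for all distributions

A fixed knowledge base cannot store digits in its literals. Instead we write $F$ as a product of many factors close to one, while keeping the number of parameters $O(2^N)$. The next lemma follows from a known uncertainty principle (see Section 5).

**Lemma 5** *Let $k\ge2$ be even and $L=2^k$. There are functions $\chi_1,\dots,\chi_{2L}:\{0,1\}^k\to\{\pm1\}$, computed together by $O(L)$ gates, such that every $\varphi:\{0,1\}^k\to[-1,1]$ equals $\sum_a\zeta_a\chi_a$ for some $|\zeta_a|\le\frac12L^{-1/4}$.*

*Proof* Take the $L$ parity characters and their products with $(-1)^{y_1y_2+\cdots+y_{k-1}y_k}$. Once that quadratic function is computed, each of them costs $O(1)$ further gates. Divided by $\sqrt L$, the two families are orthonormal bases, and every inner product between them is $\pm L^{-1/2}$.

If $v\in\mathbb R^L$ has coordinate vectors $p$ and $p'$ in these bases, then $\|v\|_2^2\le L^{-1/2}\|p\|_1\|p'\|_1$. Therefore
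$$\sum_a|\langle v,\chi_a\rangle|=\sqrt L\,(\|p\|_1+\|p'\|_1)\ge2L^{3/4}\|v\|_2\ge2L^{1/4}\|v\|_1.$$
So the compact convex set $\{\sum_a\zeta_a\chi_a:|\zeta_a|\le\frac12L^{-1/4}\}$ has support function at least $\|v\|_1$. Hence it contains the cube $[-1,1]^L$. □

**Theorem 5** *For fixed $0<\delta<1/2$, we have $m_{\rm all}(N,\delta)=O(2^N/N)$.*

*Proof* Split $x=(y,x')$, where $y$ has $k=2\lfloor N/4\rfloor$ bits. Put $L=2^k$ and $z_0=\frac12L^{-1/4}$. Let $s$ be the largest power of two not exceeding $N/50$. By (4), $\eta=\Omega(e^{-0.08N}/N)$, while $z_0=O(2^{-N/8})$ and $\frac18\ln2>0.08$. So $e^{2z_0}\le1+\eta$ for large $N$.

Compute the functions $\chi_a(y)$ of Lemma 5. For each $a$ and each sign $\sigma$, take a fresh copy of the knowledge base of Lemma 4 on the variables $x'$. Add to each of its clauses the gate literal saying $\chi_a(y)\ne\sigma$. The total number of clauses is
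$$4L\cdot2^{N-k+1}/s+O(L)=O(2^N/N),$$
and the clauses do not depend on $F$.

Given $F$, use Lemma 5 for each $x'$ to write $\ln F(y,x')=\sum_a\zeta_a(x')\chi_a(y)$ with $|\zeta_a(x')|\le z_0$. In copy $(a,\sigma)$, choose the parameters for the function
$$f_{a,\sigma}(x')=\exp\bigl(z_0+\sigma\zeta_a(x')\bigr)\in[1,1+\eta].$$
This copy has weight $wf_{a,\sigma}(x')$ if $\chi_a(y)=\sigma$, and weight $1$ otherwise. The product of all the weights is $w^{2L}e^{2Lz_0}F(y,x')$. □

### 4.3 Small margins

When $\delta$ is small, about $1/\delta$ atoms can share polynomially many clauses. A superimposed code (Kautz and Singleton 1964) keeps them from interfering with each other.

**Theorem 6** *Uniformly for $0<\delta\le1/16$, we have $m_{\rm all}(N,\delta)=O\bigl(N^4(\delta2^N+1)\bigr)$.*

*Proof* Let $L=2^\ell$ be the largest power of two not exceeding $\min\{2^N,1/(16\delta)\}$. Split $X=(Y,Z)$, where $Z$ has $\ell$ bits. Choose a prime $p$ with $N(N+2)<p\le2N(N+2)$. Regard each $z\in\{0,1\}^\ell$ as the coefficient vector of a polynomial $z(t)$ over $\mathbb F_p$, of degree less than $N$.

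For $t,a\in\mathbb F_p$, compute the indicator $I_{ta}$ of $Z(t)=a$. For each $t$ this needs at most $N$ additions modulo $p$ and a decoder, so $O(p(N\log p+p))=O(N^4)$ gates suffice in all. Introduce hidden atoms $h_{yz}$, and for all $y,t,a$ add the clause
$$[Y\ne y]\vee\neg I_{ta}\vee\bigvee_{z:\,z(t)=a}h_{yz}.$$
There are $p^22^N/L=O(N^4(\delta2^N+1))$ such clauses.

Put $\alpha=1/(16L)\ge\delta$. Fix $y$, and let the parameters $\theta_z$ of the atoms $h_{yz}$ range over $[\alpha,4\alpha]$. Their sum is at most $1/4$.

At $x=(y,z)$, only the $p$ clauses with this $y$ and with $a=z(t)$ remain to be satisfied. They all hold if $h_{yz}$ is true. Any other $h_{yz'}$ occurs in fewer than $N$ of them, because distinct polynomials agree at fewer than $N$ points. So if $h_{yz}$ is false, at least $N+2$ other atoms must be true. Hence
$$W(y,z)=\theta_z+E_z(\theta),\qquad 0\le E_z(\theta)\le\Bigl(\sum_{z'}\theta_{z'}\Bigr)^{N+2}\le4^{-N-2}\le\alpha,$$
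where $E_z$ is a polynomial.

The continuous map $\theta\mapsto\bigl(2\alpha F(y,z)-E_z(\theta)\bigr)_z$ therefore takes the box $[\alpha,4\alpha]^L$ into itself. Brouwer's theorem gives a fixed point, at which $W(y,z)=2\alpha F(y,z)$ for all $z$. Different values of $y$ use different atoms, so this can be done for all $y$ at once. □

We can now collect the bounds.

**Corollary 3** *For fixed $0<\delta<1/2$,*
$$m_{\rm each}(N,\delta)=\Theta(2^{2N/3}),\qquad m_{\rm all}(N,\delta)=\Theta(2^N/N),$$
*with constants depending on $\delta$. For $\delta=2^{-aN}$ with fixed $0<a\le1$,*
$$\frac{\log m_{\rm each}(N,\delta)}N\to\min\Bigl\{\frac{2-a}3,\,1-a\Bigr\},\qquad \frac{\log m_{\rm all}(N,\delta)}N\to1-a.$$
*For $a\ge1$ and large $N$, both quantities lie between $N+1$ and $O(N^4)$.*

*Proof* The lower bounds are Theorems 2 and 3. The upper bounds are Theorems 4, 5 and 6, together with $m_{\rm each}\le m_{\rm all}$. Note that $(2-a)/3\le1-a$ exactly when $a\le1/2$. □

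## 5 Related work

A finite CBPM is a weighted model counting instance with positive literal weights. The encodings of BNs by Chavira and Darwiche (2005), Sang et al. (2005) and Bart et al. (2016) exploit repeated and zero entries. On a table with distinct positive entries, they use a number of clauses at least proportional to its size. Li et al. (2011) give smaller encodings for the special case of noisy-OR and noisy-MAX tables. Dilkas and Belle (2021) avoid parameter variables by going beyond literal weights. Corollary 1 keeps literal weights, applies to every positive table over binary variables, and uses a number of clauses logarithmic in the size of the table.

For Boolean functions, Krapivin et al. (2026) determine the worst-case number of clauses up to a constant factor. Kučera et al. (2019) and Emdin et al. (2022) prove lower bounds for the at-most-one constraint and for parity. Such bounds concern only the support of a distribution, which is trivial for the distributions in Theorems 2 and 3. To our knowledge, the number of clauses needed for the probabilities themselves has not been determined before.

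Universality with hidden variables has been studied for restricted Boltzmann machines (Younes 1996; Montúfar and Rauh 2016), where Möbius inversion is also a basic tool. Each hidden unit there carries only $N+1$ parameters, so exponentially many units are necessary. A clause has no such limit.

Several of our ingredients are borrowed. The lookup in Lemma 3 follows the Lupanov–Nechiporuk method of circuit synthesis (see Jukna 2012). Realizing a weight by a comparison with fair bits is the idea of Chakraborty et al. (2015). Lemma 5 is an explicit weak form of Kashin's representation (Lyubarskii and Vershynin 2010). Its proof uses the uncertainty principle for two bases (Elad and Bruckstein 2002), in the spirit of Indyk (2007). The last step of Theorem 2 is a strict case of Harris's correlation inequality. The volume comparison in Theorem 3 is the usual metric entropy argument, and the new ingredient there is Lemma 2.

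## 6 Conclusion

For positive distributions over $N\ge4$ binary variables, the representation theorem of Sato et al. holds with $N+1$ clauses and fails with $N$. With a fixed margin, flat distributions require $\Theta(2^{2N/3})$ clauses in the worst case, and a single knowledge base for all of them requires $\Theta(2^N/N)$. The exponent $2/3$ is the cost of exactness: by Lemma 3, any fixed relative accuracy is reached with $O(2^{N/2})$ clauses.

These results concern the number of clauses. The total length of our knowledge bases remains exponential, as it must, and $P_c(KB)$ can be very small. We therefore claim no gain in the speed of inference or learning. It remains open to remove the polynomial gaps when $\delta$ tends to zero, and to find an explicit flat distribution that attains the lower bound of Theorem 3.
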